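# Classical Realization of Quantum Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which stable quantum linear stochastic systems, started in their vacuum-driven steady state, can be replaced by measurement, classical processing and modulation with no change in response or noise. Memoryless quantum optics is allowed in the replacement. The answer is one linear matrix inequality (LMI). If it is feasible, ideal static optics, homodyne detectors, a classical linear system and modulators reproduce the system exactly, and we give a construction. If it is infeasible, no nonlinear or adaptive device with unlimited classical memory and a fixed number of qubits reproduces the system, even in the limit. Passing a certain fixed test with error $\epsilon$ then requires storing of order $\log\log(1/\epsilon)$ qubits between its time steps, and this order is sharp. As an application, every such system that fails the LMI, used as a coherent controller, strictly outperforms all measurement-based controllers for a suitably constructed linear plant and quadratic cost.

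*Key words:* Quantum linear stochastic system; Classical realization; Measurement feedback control; Quantum memory.

## 1 Introduction and Motivation

A quantum optical plant can be controlled by another quantum system, or by a detector, a classical processor and a modulator. Wang, Nurdin, Zhang and James [1] showed how to build a class of classical linear systems from optical components, so that a loop of the second kind becomes one of the first. Their work raises the converse question: which quantum linear systems do only what a classical processor could have done?

Consider, for example, a cavity with detuning $0<\Delta\le1$, followed by a noisy homodyne detector and a modulator:
$$
\begin{aligned}
dx&=(-I+\Delta J)x\,dt-\sqrt2\,dw,\\
dz_1&=\sqrt2\,x_1dt+dw_1+dv_1+\sqrt\sigma\,dv_3,\qquad dz_2=dv_2 .
\end{aligned}\tag{1}
$$
Here $(v_1,v_2)$ is a vacuum field and $v_3$ is a quadrature of another. Can the cavity be removed if we measure and process more cleverly? We show that it can precisely when $\sigma\ge2\Delta/(1+\Delta^2)$. Below this threshold, even adaptive measurements assisted by any fixed number of qubits cannot reproduce (1).

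Our aim is to settle this question for every stable system started in its steady state. Theorem 1 gives a necessary and sufficient LMI, a linear realization when the LMI holds, and a lower bound on quantum memory when it fails. Memoryless optical elements, including ideal squeezers and a direct optical path, are free throughout.

The main motivation is the comparison of coherent and measurement feedback. Advantages of coherent feedback are known for particular plants and tasks [2–4]. Theorem 2 identifies exactly which stable linear controllers have an advantage for some linear plant.

Earlier realization theory shows that given controller dynamics can be implemented classically if noise may be added [5]. It also synthesizes mixed quantum–classical equations whose classical variables are specified in advance [6], and our construction follows that pattern. Here the noise is fixed and the competing devices are arbitrary. The LMI is related to the Gaussian separability criterion of Werner and Wolf [7] and to the LMIs for unravellings of Wiseman and Doherty [8]. Sufficient conditions for a process to need quantum memory appear in [9,10], and dimension bounds for qubit dephasing that also count classical memory appear in [11].

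The closest result to our key estimate, Lemma 3, is due to Shchukin and van Loock [12]. Using the curvature of Husimi functions, they prove that a Gaussian state dominating a nonzero separable operator is separable. We need to treat every finite rank, with an error bound.

Section 2 describes the systems and devices. Section 3 contains the main theorem and treats (1). Section 4 applies the theorem to feedback control, and Section 5 concludes.

*Notation.* $J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$ has the size required by the context, and $\|\cdot\|_1$ is the trace norm. Quadratures satisfy $[q,p]=2i$, and the vacuum has covariance $I$. A real symmetric $V$ is *admissible* if $V+iJ\ge0$. For a field $w$ we write $w(f)=\int f^Tdw$, so that $[w(f),w(f')]=2i\int f^TJf'dt$.

## 2 Preliminaries

### 2.1 Quantum linear stochastic systems

Consider $n_0$ oscillators governed by
$$
dx=Ax\,dt+B\,dw+B_v\,dv,\qquad dz=Cx\,dt+D\,dw+D_v\,dv. \tag{2}
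$$
The signal field $w$ may be in any state, the noise field $v$ is in vacuum, and $z$ has $n_z$ quadratures. The initial state is zero-mean Gaussian with covariance $V_0$ and is independent of the inputs. We assume physical realizability [1,5]:
$$
\begin{gathered}
AJ+JA^T+BJB^T+B_vJB_v^T=0,\\
JC^T+BJD^T+B_vJD_v^T=0,\qquad DJD^T+D_vJD_v^T=J.
\end{gathered}\tag{3}
$$
Thus $z$ is a canonical field. Unobservable variables do not affect $z$, so we now delete them and keep the same letters. Hence $x$ has $n\le2n_0$ components and $(C,A)$ is observable. Put
$$
E=\begin{bmatrix}B\\D\end{bmatrix},\quad E_v=\begin{bmatrix}B_v\\D_v\end{bmatrix},\quad S=E_vE_v^T,\quad M=\begin{bmatrix}0&0\\0&J\end{bmatrix}-EJE^T.
$$

For a real $f\in L^2[0,T]$, solve $-\dot\ell=A^T\ell+C^Tf$ with $\ell(T)=0$, and set $\phi=[\ell^T\ f^T]^T$ and $g=E^T\phi$. Integrating $d(\ell^Tx)$ gives
$$
z(f)=w(g)+\nu(f),\qquad \nu(f)=\ell(0)^Tx(0)+v(E_v^T\phi). \tag{4}
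$$
The *added noise* $\nu(f)$ is zero-mean Gaussian and independent of $w$, with variance
$$
\mathcal N(f)=\ell(0)^TV_0\ell(0)+\int_0^T\phi^TS\phi\,dt. \tag{5}
$$
The input–output channel sends $e^{iz(f)}$ to $e^{iw(g)-\mathcal N(f)/2}$. It is therefore determined by $A,B,C,D$ and $\mathcal N$.

### 2.2 Classical linear systems with optical interfaces

Let a static optical network, that is, a constant symplectic transformation, act on $w$ and a vacuum field $\tilde v$. Some of its outputs form a field $z_0$. The others are measured by homodyne detection, and $y$ is a vector of linear combinations of the photocurrents. A classical system with state $\xi$ filters $y$ and modulates $z_0$:
$$
\begin{bmatrix}dy\\dz_0\end{bmatrix}=E\,dw+\tilde E\,d\tilde v,\qquad d\xi=A\xi\,dt+dy,\qquad dz=C\xi\,dt+dz_0. \tag{6}
$$

### 2.3 Devices with finite quantum memory

Let a grid divide $[0,T]$ into consecutive intervals $I_1,\dots,I_N$.

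**Definition 1.** A *device with $d$-level memory* on this grid carries only a quantum register $\mathbb C^d$ and an unrestricted classical record from one interval to the next. Both start independent of the input. During $I_j$, the device applies any quantum instrument from the register and the input field on $I_j$ to the register and the output field on $I_j$. The instrument may depend measurably on the record, and its outcome is added to the record.

A continuous-time device that stores only $b$ qubits and classical data has $d=2^b$ on every grid. We call it *measurement-based* if $d=1$. This class includes (6), photon counting, adaptive homodyne detection and nonlinear filtering.

**Definition 2.** A *test* consists of a grid and, for each $j$,

1. a zero-mean Gaussian state of the input field on $I_j$ and finitely many reference modes, independent for different $j$;
2. finitely many output modes supported in $I_j$.

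The test is *finite* if only finitely many input modes are excited. Let $\mathfrak H_j$ be the Hilbert space of the $j$th reference and output modes. System (2) produces a Gaussian state $\rho$ on $\bigotimes_j\mathfrak H_j$, and a device produces a density operator $\rho'$. The *error* of the device is $\|\rho'-\rho\|_1$.

### 2.4 Two trace inequalities

For Hermitian $X,Y$ and $\beta>0$, we use the following inequalities from [13]:
$$
\operatorname{tr}e^{(X+Y)/\beta}\le\operatorname{tr}\big[(e^{Y/2}e^Xe^{Y/2})^{1/\beta}\big], \tag{7}
$$
$$
\operatorname{tr}\lambda\log(\lambda^{\beta/2}F\lambda^{\beta/2})\ge\beta\operatorname{tr}\lambda\log\lambda+\operatorname{tr}\lambda\log F\qquad(\lambda,F>0). \tag{8}
$$

## 3 Classical Physical Realization

**Definition 3.** System (2) is *classically realized* by (6) if the two have the same input–output channel on every interval $[0,T]$.

**Remark 1.** Equality of transfer functions alone can always be arranged by adding noise. Definition 3 also requires equality of the noise.

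**Assumption 1.** The matrix $A$ is Hurwitz, and $V_0$ is the steady-state covariance for vacuum inputs: $AV_0+V_0A^T+BB^T+B_vB_v^T=0$.

**Theorem 1.** *Under Assumption 1, consider the following LMI in a real symmetric $n\times n$ matrix $P$:*
$$
S+\Lambda(P)+iM\ge0,\qquad \Lambda(P)=\begin{bmatrix}AP+PA^T&PC^T\\CP&0\end{bmatrix}. \tag{9}
$$

*(a) If (9) has a solution, then (2) is classically realized by a system (6), obtained as follows.*

1. *Put $W=S+\Lambda(P)$. Factor $W+iM=(K_1+iK_2)(K_1+iK_2)^\dagger$ with $K_1,K_2$ real, and set $\tilde E=[K_2\ K_1]$.*
2. *Take the last $n_z$ rows of $[E\ \tilde E]$ and a basis for the span of its first $n$ rows. Complete these to a symplectic matrix, which is the static network.*
3. *Take $\xi(0)$ zero-mean Gaussian with covariance $V_0-P$.*

*(b) If (9) has no solution, there are a finite test and constants $c,\epsilon_0>0$ such that every device with $d$-level memory and error at most $\epsilon\in(0,\epsilon_0]$ satisfies*
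$$
d\ge\big(\log(1/\epsilon)\big)^c .
$$

*(c) For each fixed finite test, error at most $\epsilon$ is attained by a device on its grid with $d=O\big((\log(1/\epsilon))^{n_0}\big)$ as $\epsilon\to0$.*

In particular, if some fixed $d$ suffices to pass every finite test with arbitrarily small error, then (2) has an exact realization that is linear and has no quantum memory.

The proof rests on three lemmas. The first describes what a device can produce.

**Lemma 1.** *The state produced in a test by a device with $d$-level memory is a mixture, possibly continuous, of unit vectors whose reduced states on each $\mathfrak H_j$ have rank at most $d^2$.*

**Proof.** Fix the test input and discard the untested modes. Step $j$ is then an instrument from $\mathbb C^d$ to $\mathbb C^d\otimes\mathfrak H_j$. Its Choi operators form a trace-class-valued measure, which has a density with respect to its trace. Thus $\rho'$ is an integral over records of compositions of completely positive maps.

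Take Kraus decompositions of these maps, decompose the initial register into pure states, and trace out the final register in a basis. Each resulting vector has the form
$$
\sum_{b_1,\dots,b_{N-1}=1}^d\psi^{(1)}_{b_1}\otimes\psi^{(2)}_{b_1b_2}\otimes\dots\otimes\psi^{(N)}_{b_{N-1}},
$$
which involves at most $d^2$ vectors of each $\mathfrak H_j$. $\square$

The second lemma turns failure of the LMI into test functions. Its skew-symmetric matrix argument is adapted from Rantzer's proof of the Kalman–Yakubovich–Popov (KYP) lemma [14].

**Lemma 2.** *Suppose that Assumption 1 holds and (9) is infeasible. There are a real matrix $L_2$, a Hurwitz matrix $H$ of order $n+n_z$, and constants $T_0,c_0$ with the following property. For $T\ge T_0$, let $f_a$ be the columns of $L_2e^{H(T-t)}$. Let $\phi_a,g_a$ correspond to $f_a$ as in Section 2.1, and let $\Phi(t)$ have columns $\phi_a(t)$. Then*
$$
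\sum_a\|g_a\|^2\le c_0,\qquad \int_0^T\|\Phi^TM\Phi\|_1dt\ge\sum_a\mathcal N(f_a)+3. \tag{10}
$$

**Proof.** First, $\Lambda(P)\ge0$ implies $P=0$. Indeed, it gives $CP=0$ and $Q:=AP+PA^T\ge0$. If $CA^kP=0$, then $CA^kQ(CA^k)^T=0$, so $CA^kQ=0$ and $CA^{k+1}P=0$. Observability now gives $P=0$.

The subspace $\{\Lambda(P)\}$ thus meets the cone of nonnegative Hermitian matrices only at zero. Its sum with that cone is therefore closed, and its orthogonal complement contains a positive definite matrix. Separate $S+iM$ from the sum, and add a small multiple of this positive definite matrix to the separating one. We obtain $Z>0$ with
$$
\operatorname{tr}Z\Lambda(P)=0\ \text{ for all }P,\qquad \operatorname{tr}Z(S+iM)<0.
$$
Write $Z=L(I+iY)L^T$, with $L$ real and invertible and $Y$ real skew-symmetric. Since $\|Y\|\le1$,
$$
\gamma:=\|L^TML\|_1-\operatorname{tr}L^TSL>0.
$$

Let $L_1$ consist of the first $n$ rows of $L$ and $L_2$ of the rest, and put $L_3=A^TL_1+C^TL_2$. Orthogonality to every $\Lambda(P)$ says that $L_3L_1^T$ is skew-symmetric. With a right inverse $L_1^+$ of $L_1$, the matrix
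$$
\Omega=L_1^+L_3-(L_1^+L_3)^T-L_1^+L_3L_1^T(L_1^+)^T
$$
is skew-symmetric and satisfies $L_1\Omega=L_3$.

Take $H=\Omega-\vartheta I$ with $\vartheta>0$ small, and put $\tau=T-t$. The difference $\mathcal D$ between the upper block of $\Phi$ and $L_1e^{H\tau}$ solves
$$
d\mathcal D/d\tau=A^T\mathcal D+\vartheta L_1e^{H\tau},\qquad \mathcal D(0)=-L_1.
$$
Since $A$ is Hurwitz, there is $\alpha>0$ such that
$$
\Phi=e^{-\vartheta\tau}Le^{\Omega\tau}+O(e^{-\alpha\tau}+\vartheta e^{-\vartheta\tau}).
$$
As $e^{\Omega\tau}$ is orthogonal, (5) gives
$$
\int_0^T\|\Phi^TM\Phi\|_1dt-\sum_a\mathcal N(f_a)=\gamma\,\frac{1-e^{-2\vartheta T}}{2\vartheta}+O(1),
$$
uniformly in $T$ and in small $\vartheta$. Fix $\vartheta$ small enough and set $T_0=1/\vartheta$. The bound on the $g_a$ follows from the exponential decay of $\Phi$. $\square$

The third lemma is the main estimate. The functional in its proof is of Kempf–Ness type and is related to Vrana's multipartite Rényi entropies [15].

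**Lemma 3.** *Let $\rho$ be a zero-mean Gaussian state of finitely many modes on $\bigotimes_{j=1}^N\mathfrak H_j$, with covariance $V$. Suppose that no admissible $V_1,\dots,V_N$ satisfy $\bigoplus_jV_j\le V$. Then there are $c,\epsilon_0>0$ with the following property. If $\rho'$ is a mixture of unit vectors whose reduced states on each $\mathfrak H_j$ have rank at most $k$, and $\|\rho'-\rho\|_1\le\epsilon$ with $0<\epsilon\le\epsilon_0$, then $k\ge(\log(1/\epsilon))^c$.*

**Proof.** Put $\Sigma=V+I$. By compactness, there is $\delta>0$ such that no admissible $V_j$ satisfy
$$
I+\textstyle\bigoplus_jV_j\le(1+\delta)(1+3\delta)\Sigma. \tag{11}
$$
Set
$$
\Sigma_1=(1+\delta)\Sigma,\quad \Sigma_2=(1+2\delta)\Sigma,\quad \eta=\min\Big\{\frac\delta8,\frac1{2\|\Sigma_1\|}\Big\},\quad \mathsf L=\log\frac1\epsilon .
$$
We may assume that $\epsilon$ is small and $k\le\mathsf L$.

*Step 1: selecting a vector.* We use the Bargmann representation. Vectors are entire functions of $\zeta$ that are square integrable for the Gaussian probability measure $d\mathsf g\propto e^{-|\zeta|^2}d\zeta$. The heterodyne outcome $r=2(\Re\zeta,-\Im\zeta)$ has law $dQ_\psi=|\psi|^2d\mathsf g$. We write $r_j$ for its components belonging to $\mathfrak H_j$. The law $Q_\rho$ is normal with covariance $\Sigma$.

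Let $\varphi(r)=\exp(r^T\Sigma_1^{-1}r/2)$ and $K=1+\int\varphi\,dQ_\rho<\infty$. Then $\int\min(\varphi,1/\epsilon)\,dQ_{\rho'}\le K$, so some vector $\psi$ in the mixture satisfies
$$
\int\min(\varphi,1/\epsilon)\,dQ_\psi\le K.
$$
We claim that, for a constant $c_1>0$ depending only on $\rho$ and for $R^2=\mathsf L/c_1$,
$$
\int e^{u^Tr-2\eta|r|^2+\eta|r-\Sigma_1u|^2}dQ_\psi\le2Ke^{u^T\Sigma_1u/2}\qquad(|u|\le R). \tag{12}
$$
Completing the square bounds the integrand by $\varphi\,e^{u^T\Sigma_1u/2}$. Hence the set $\{\varphi\le1/\epsilon\}$ contributes at most $Ke^{u^T\Sigma_1u/2}$. Its complement has mass at most $K\epsilon$, and the integrand is everywhere at most $e^{c_1|u|^2}\le1/\epsilon$ for a suitable $c_1$. This proves (12).

Also, $\{\varphi<2K\}$ has mass at least $1/2$, and $e^{-2\eta|r|^2}\ge\varphi^{-2}$. Therefore
$$
\int e^{-2\eta|r|^2}dQ_\psi\ge\frac1{8K^2}. \tag{13}
$$

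*Step 2: a functional and its supporting inequality.* Let $\mathfrak U_j$ be the range of the $j$th reduced state of $\psi$. Then $\psi\in\bigotimes_j\mathfrak U_j$ and $\dim\mathfrak U_j\le k$. For inner products $F=(F_j)$ on these spaces, represented by Gram matrices, let $\|\psi\|_F$ be the tensor product norm. Define $\Psi_0(F)=\log\|\psi\|_F^2$ and, for $\beta>0$,
$$
\Psi_\beta(F)=\inf_G\Big\{\log\|\psi\|_G^2+\beta\sum_j\log\operatorname{tr}\big[(G_j^{-1}F_j)^{1/\beta}\big]\Big\},
$$
where $G$ also ranges over tuples of inner products.

Work in $F$-orthonormal bases. Rescaling a $G_j$ does not change the expression in braces, so we may require $\operatorname{tr}G_j^{-1/\beta}=1$. Then $G_j\ge I$. This fact and the choice $G=F$ give
$$
\Psi_0(F)\le\Psi_\beta(F)\le\Psi_0(F)+\beta N\log k. \tag{14}
$$
The infimum is attained, because $\|\psi\|_G^2\ge\operatorname{tr}G_j\rho_j$, where the marginal $\rho_j$ of $\psi$ in these bases is positive definite.

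Let $G$ be a normalized minimizer, so that $\Psi_\beta(F)=\log\|\psi\|_G^2$. Put $\chi=(\bigotimes_jG_j^{1/2})\psi/\|\psi\|_G$. Varying $G_j$ along $G_j^{1/2}e^{\theta X}G_j^{1/2}$, with $X$ Hermitian, shows that the $j$th marginal of the unit vector $\chi$ is
$$
\lambda_j=G_j^{-1/\beta}.
$$
Let $\mathsf S=-\sum_j\operatorname{tr}\lambda_j\log\lambda_j$. For every $F'$ and every $\beta'\ge0$, we claim that
$$
\Psi_{\beta'}(F')\ge\Psi_\beta(F)+\beta'\mathsf S+\sum_j\operatorname{tr}\lambda_j\log\big(\lambda_j^{\beta/2}F_j'\lambda_j^{\beta/2}\big). \tag{15}
$$
Equality holds when $(\beta',F')=(\beta,F)$.

To prove (15), write $\widehat X_j=\lambda_j^{\beta/2}X_j\lambda_j^{\beta/2}$. For any $G'$, Jensen's inequality gives
$$
\log\|\psi\|_{G'}^2=\Psi_\beta(F)+\log\Big\langle\chi,\bigotimes_j\widehat G_j'\,\chi\Big\rangle\ge\Psi_\beta(F)+\sum_j\operatorname{tr}\lambda_j\log\widehat G_j'.
$$
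This settles the case $\beta'=0$. For $\beta'>0$, the Gibbs variational principle and (7) give
$$
\beta'\log\operatorname{tr}\big[(\widehat G_j'^{-1}\widehat F_j')^{1/\beta'}\big]\ge\operatorname{tr}\lambda_j\big(\log\widehat F_j'-\log\widehat G_j'-\beta'\log\lambda_j\big).
$$
The hats on the left can be removed by similarity. Adding these inequalities and minimizing over $G'$ proves (15).

*Step 3: a second-derivative test.* Let $F_j(u)$ be the inner product of $L^2(\mu_j)$, where
$$
d\mu_j=e^{u_j^Tr_j-2\eta|r_j|^2}d\mathsf g .
$$
Define
$$
m(\beta)=\max_{|u|\le R}\big\{\Psi_\beta(F(u))-\tfrac12u^T\Sigma_2u\big\}.
$$
The maximum exists by upper semicontinuity. By (12)–(14),
$$
-\log(8K^2)\le m(\beta)\le\log(2K)+\beta N\log k. \tag{16}
$$
On $|u|=R$, the maximized expression is at most the right side of (16) minus $\delta R^2/2$. Thus, for small $\epsilon$ and $1\le\beta\le\sqrt{\mathsf L}$, the maximum is attained at an interior point $u$.

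Fix such $\beta$ and $u$, and apply Step 2 with $F=F(u)$. Put
$$
h_j(s_j)=\operatorname{tr}\lambda_j\log\big(\lambda_j^{\beta/2}F_j(u+s)\lambda_j^{\beta/2}\big).
$$
By (15) with $\beta'=\beta$, the function $\sum_jh_j(s_j)-\frac12(u+s)^T\Sigma_2(u+s)$ has a local maximum at $s=0$. Hence
$$
\textstyle\bigoplus_j\nabla^2h_j(0)\le\Sigma_2. \tag{17}
$$

We now bound these Hessians from below. Fix $j$, and let $e_1,e_2,\dots$ be an $L^2(\mu_j)$-orthonormal eigenbasis of $\lambda_j$ with eigenvalues $p_1\ge p_2\ge\cdots$. Put $p_l=0$ for $l>\dim\mathfrak U_j$. Let $\Pi_l$ be the projection of $L^2(\mu_j)$ onto the span of $e_1,\dots,e_l$, and let $\Pi_{\mathfrak U}$ project onto $\mathfrak U_j$. Define
$$
\mathcal E_j=\sum_ip_i\int|r_j-(\Sigma_1u)_j|^2|e_i|^2d\mu_j,\qquad \mathcal E=\sum_j\mathcal E_j.
$$

For a real direction $s$, let $X$ be multiplication by $s^Tr_j$, and put $X_{il}=\langle e_i,Xe_l\rangle$. The second divided difference of the logarithm satisfies
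$$
2ab\log^{[2]}(a,b,a)=\kappa\big(\log(a/b)\big)-1,\qquad \kappa(t)=\frac{\sinh t-t}{\cosh t-1},
$$
with $\kappa(0)=0$. Since $\kappa$ is odd, the second-order expansion of the matrix logarithm gives
$$
s^T\nabla^2h_j(0)s=\sum_ip_i\|(1-\Pi_{\mathfrak U})Xe_i\|^2+\sum_{i<l}(p_i-p_l)\,\kappa\Big(\beta\log\frac{p_i}{p_l}\Big)|X_{il}|^2 .
$$
For $t>0$ we have $1-\kappa(t)=(e^{-t}-1+t)/(\cosh t-1)\le2/t$. Moreover, $p_i-p_l\le p_i\log(p_i/p_l)$, and centring $X$ does not change its off-diagonal entries. Replacing $\kappa$ by $1$ therefore increases the sum by at most $2|s|^2\mathcal E_j/\beta$. Summation by parts yields
$$
s^T\nabla^2h_j(0)s\ge\sum_l(p_l-p_{l+1})\|(1-\Pi_l)X\Pi_l\|_{\rm HS}^2-\frac{2|s|^2\mathcal E_j}{\beta}. \tag{18}
$$

The measure $\mu_j$ is a multiple of $e^{-a|\zeta-\zeta_0|^2}d\zeta$, with $a=1+8\eta$. After translating and rescaling, its holomorphic subspace is the standard Bargmann space, and $X$ is a constant plus multiplication by $a^{-1/2}s^Tr$. The constant does not affect (18).

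In that space, the holomorphic part of $(s^Tr)e$ is $(s^T\hat r)e$, where $\hat r$ is the vector of canonical quadratures. The remaining part has squared norm $|s|^2\|e\|^2$. Consider the matrix with entries
$$
l^{-1}\operatorname{tr}\big[\Pi_l\hat r_b(1-\Pi_l)\hat r_{b'}\big].
$$
It is nonnegative. Its imaginary part is $J$, because a commutator of finite matrices has trace zero. It therefore equals $V^{(l)}+iJ$ with $V^{(l)}$ admissible, and
$$
\|(1-\Pi_l)X\Pi_l\|_{\rm HS}^2=\frac la\,s^T(I+V^{(l)})s.
$$
The nonnegative weights $l(p_l-p_{l+1})$ sum to one. So (18) gives
$$
\nabla^2h_j(0)\ge a^{-1}(I+V_j)-(2\mathcal E/\beta)I
$$
with $V_j$ admissible. If $2\mathcal E/\beta\le\delta$, then (17) would imply (11), since $a\le1+\delta$ and $\Sigma\ge I$. Consequently
$$
\mathcal E>\delta\beta/2. \tag{19}
$$

*Step 4: summing over scales.* Let $F_j'$ be obtained from $F_j(u)$ by inserting the extra weight $e^{\eta|r_j-(\Sigma_1u)_j|^2}$. The operator Jensen inequality for the logarithm gives $\operatorname{tr}\lambda_j\log F_j'\ge\eta\mathcal E_j$. By (15) with $\beta'=0$ and (8),
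$$
\Psi_0(F')\ge\Psi_\beta(F)-\beta\mathsf S+\eta\mathcal E.
$$
Applied to the pair $(2\beta,F)$, inequality (15) gives
$$
\Psi_{2\beta}(F)\ge\Psi_\beta(F)+\beta\mathsf S.
$$
Add the two inequalities, subtract $u^T\Sigma_2u$, and use (12) and (19). The result is
$$
\frac{m(2\beta)}{2\beta}\ge\frac{m(\beta)}\beta+\frac{\eta\delta}4-\frac{\log(2K)}{2\beta}.
$$
Sum over $\beta=1,2,\dots,2^{q-1}$, where $2^{q-1}\le\sqrt{\mathsf L}<2^q$. Together with (16), this gives
$$
N\log k\ge\frac{\eta\delta}8\log_2\mathsf L-\log(32K^4),
$$
which proves the lemma. $\square$

**Proof of Theorem 1.** (a) The factorization gives $\tilde E\tilde E^T=W$ and $\tilde EJ\tilde E^T=M$. Hence
$$
EJE^T+\tilde EJ\tilde E^T=\operatorname{diag}(0,J).
$$
The last $n_z$ rows of $[E\ \tilde E]$ thus form a symplectic system, and the first $n$ rows span an isotropic subspace of its symplectic complement. The completion in step 2 is therefore possible, and $y$ is obtained by homodyne detection of fields other than $z_0$.

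Let $W_{11}\ge0$ be the upper left block of $W$. Then
$$
A(V_0-P)+(V_0-P)A^T+BB^T+W_{11}=0,
$$
so $V_0-P\ge0$ and step 3 is possible. Finally, $\phi^T\Lambda(P)\phi=-\frac d{dt}(\ell^TP\ell)$, and hence
$$
\ell(0)^T(V_0-P)\ell(0)+\int_0^T\phi^TW\phi\,dt=\mathcal N(f).
$$
The left side is the variance of the noise added by (6). The two channels are therefore equal.

(b) Take the functions of Lemma 2 for some $T\ge T_0$. Choose $\varsigma$ with $2e^{-2\varsigma}c_0\le1$. Since $\Phi$ is continuous, we can choose a grid so fine that the matrices $M_j=\int_{I_j}\Phi^TM\Phi\,dt$ satisfy
$$
\sum_j\|M_j\|_1\ge\int_0^T\|\Phi^TM\Phi\|_1dt-1.
$$

On each $I_j$, select finitely many output modes spanning the restrictions of the $f_a$, and finitely many input modes spanning those of the $g_a$. Put each selected input mode in a two-mode squeezed vacuum with its own reference mode, with squeezing $\varsigma$. Let $\bar w(g)$ be the reference observable corresponding to $w(g)$, with momenta reversed. Then
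$$
[\bar w(g),\bar w(g')]=-2i\int g^TJg'dt,\qquad \big\langle(w(g)-\bar w(g))^2\big\rangle=2e^{-2\varsigma}\|g\|^2. \tag{20}
$$
Put $O_a=z(f_a)-\bar w(g_a)$. By (4), (10) and (20),
$$
\sum_a\langle O_a^2\rangle_\rho\le\sum_a\mathcal N(f_a)+1\le\sum_j\|M_j\|_1-1. \tag{21}
$$

Write $O=\sum_j\Xi_j\hat r_j$, where $\hat r_j$ is the quadrature vector of $\mathfrak H_j$. By (20) and the definition of $M$, we have $\Xi_jJ\Xi_j^T=M_j$. For admissible $V_j$ it follows that $\Xi_jV_j\Xi_j^T\ge\pm iM_j$, and so
$$
\operatorname{tr}\Xi_jV_j\Xi_j^T\ge\|M_j\|_1. \tag{22}
$$
If the covariance of $\rho$ dominated $\bigoplus_jV_j$, then (22) would contradict (21). Lemmas 1 and 3 now apply with $k=d^2$.

(c) Run the original oscillators within each interval. At each grid time, including time zero, check whether their total photon number is at most $b$, and reset them to vacuum if it is not. The stored register has dimension $\binom{b+n_0}{n_0}$.

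In the unmodified process, the oscillators are in a Gaussian state at each of these finitely many times. The probability of exceeding $b$ photons is therefore $O(e^{-c'b})$ for some $c'>0$. A check that fails with probability $p$ changes the joint state by at most $2\sqrt p+p$ in trace norm, by the gentle measurement lemma. Telescoping gives total error $O(e^{-c'b/2})$, so $b=O(\log(1/\epsilon))$ suffices. $\square$

**Remark 2.** Put $\Gamma(\omega)=[C(i\omega I-A)^{-1}\ \ I]$, so that $\Gamma\Lambda(P)\Gamma^\dagger=0$. For Hurwitz $A$ and observable $(C,A)$, the KYP lemma [14] states that a real symmetric $Q$ satisfies $\Gamma Q\Gamma^\dagger\ge0$ at all frequencies if and only if $Q+\Lambda(P)\ge0$ for some real symmetric $P$. Thus (9) is feasible exactly when one constant real symmetric $W$ satisfies
$$
W+iM\ge0,\qquad \Gamma(\omega)(S-W)\Gamma(\omega)^\dagger\ge0\quad\text{for all }\omega. \tag{23}
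$$

**Example 1.** For system (1) we have $S=\operatorname{diag}(0,0,1+\sigma,1)$. The second row of $\Gamma E$ is zero, and its first row is the unit vector
$$
\mathsf t(\omega)=-\frac{[\,1+\omega^2-\Delta^2\quad 2\Delta\,]}{(1+i\omega)^2+\Delta^2}.
$$
Put $\sigma_*=2\Delta/(1+\Delta^2)$.

Suppose that (9) holds. Compress it by the first row of $\Gamma(\infty)$, the first row of $\Gamma(0)$, and their common second row. For some real $b$ we obtain
$$
\begin{bmatrix}1+\sigma&b+i\sigma_*&i\\b-i\sigma_*&1+\sigma&i\\-i&-i&1\end{bmatrix}\ge0.
$$
The Schur complement of the last entry gives $\sigma\ge|b-1+i\sigma_*|\ge\sigma_*$.

Conversely, let $\sigma\ge\sigma_*$ and $\theta=\arctan\Delta$. Up to a phase, $\mathsf t(\omega)$ is a real unit vector with angle in $[0,2\theta]$. Let $U$ have eigenvalue $\Delta$ in the direction $\theta$ and eigenvalue $1/\Delta$ in the perpendicular direction. Then $U$ is admissible, and
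$$
\mathsf tU\mathsf t^\dagger\le\Delta\cos^2\theta+\Delta^{-1}\sin^2\theta=\sigma_*.
$$
So $W=EUE^T+\operatorname{diag}(0,I)$ satisfies (23). The threshold is exactly $\sigma_*$.

System (1) ends in a measurement and a preparation, so its channel is entanglement breaking for every $\sigma$. Breaking entanglement is therefore not sufficient for classical realizability.

## 4 Application

We now use (2) as a coherent controller, which receives $w$ from a plant and returns $z$ to it. Controllers start independent of the plant and its noises. The same LMI decides whether (2) can outperform measurement feedback on some linear plant.

**Theorem 2.** *Let (2) satisfy Assumption 1.*

*(a) If (9) is feasible, replacing (2) by (6) leaves the statistics of the plant unchanged in every well-posed loop with a linear quantum plant.*

*(b) If (9) is infeasible, there are a stable, time-invariant, physically realizable linear plant, a vector $e$ of its variables, and a time $T_0$ such that*
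$$
\langle e(T)^Te(T)\rangle_{\mathcal K}\ge\langle e(T)^Te(T)\rangle_{(2)}+1\qquad(T\ge T_0)
$$
*for every measurement-based controller $\mathcal K$ that can be connected to it. In particular, the infinite-horizon average cost of $\mathcal K$ exceeds the finite cost of (2) by at least $1$.*

**Proof.** (a) Solving the loop equations expresses the plant variables linearly in terms of the plant's initial variables, its external inputs and the added noise $\nu$. The coefficients depend only on the plant and on $A,B,C,D$. The noise $\nu$ is independent of the other terms and has the same Gaussian statistics for both controllers.

(b) Take $L_2,H,T_0$ from Lemma 2, and $\varsigma$ as in the proof of Theorem 1(b). The plant has vacuum inputs $b_1,b_2,b_3$ and control input $z$. Let $\bar b_2$ be $b_2$ with its momenta reversed. An ideal two-mode squeezer forms
$$
w=b_1\cosh\varsigma+\bar b_2\sinh\varsigma,\qquad \bar w=b_1\sinh\varsigma+\bar b_2\cosh\varsigma.
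$$
These fields commute with each other, satisfy (20), and are independent on disjoint time intervals. The plant sends $w$ to the controller and compares the response with a model driven by $\bar w$:
$$
\begin{aligned}
d\bar x&=A\bar x\,dt+B\,d\bar w+B_1db_3,\\
de&=H^Te\,dt+L_2^T(dz-C\bar x\,dt-D\,d\bar w)+B_2db_3 .
\end{aligned}
$$

The plant is stable, and its state dimension $2n+n_z$ is even. Every real skew-symmetric matrix has the form $YJY^T$, so $B_1,B_2$ can be chosen to satisfy the first condition in (3). The other two conditions hold because $w$ is a canonical field that commutes with the inputs driving the plant state. The interconnection is a cascade, so it is well posed, and it is stable with controller (2).

Applying the identity behind (4) to $\bar x$ gives
$$
e_a(T)=z(f_a)-\bar w(g_a)+Y_a=O_a+Y_a .
$$
Here $Y_a$ is linear in $b_3$ and the initial plant variables, which we take in vacuum. It has mean zero, is independent of $O_a$, and does not depend on the controller. It remains to compare $\sum_a\langle O_a^2\rangle$.

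For $T\ge T_0$, choose a grid as in the proof of Theorem 1(b). Controller (2) then satisfies (21). By Lemma 1 with $d=1$, the controller $\mathcal K$ produces a mixture of product vectors. In each such vector, $\sum_a\langle O_a^2\rangle$ is either infinite or at least the sum of the variances contributed by the separate intervals. The covariance matrix contributed by $I_j$ dominates $\pm iM_j$, as in (22). Hence
$$
\sum_a\langle O_a^2\rangle_{\mathcal K}\ge\sum_j\|M_j\|_1,
$$
and (21) completes the proof. $\square$

**Example 2.** Suppose that $D$ is square and $D_v=0$, as for a cavity used in reflection. By (3), $D$ is symplectic, so the lower right block of (9) is zero. Feasibility then forces the off-diagonal block to vanish. Its imaginary part is $-BJD^T$, so $B=0$. Thus every stable controller of this form with a nonconstant transfer function fails the LMI, however large its internal noise $B_v$ is. Theorems 1(b) and 2(b) apply to all of them.

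## 5 Conclusion

For a stable quantum linear stochastic system started in its steady state, one LMI separates two cases. In the first, the system is exactly a classical linear system with static optical interfaces. In the second, no fixed number of qubits can replace its oscillators, and it outperforms all measurement-based controllers on some linear plant.

The plant in Theorem 2 is built from the controller, so that theorem does not identify the best controller for a prescribed plant. The bounds in Theorem 1 determine the number of qubits only up to a constant factor. Finding the exact exponent of $\log(1/\epsilon)$ in the memory dimension remains open.
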